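# Post Nonlinear Independent Subspace Analysis without Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separability results for Post Nonlinear Independent Subspace Analysis (PNL-ISA) rest on source densities, although the model is tested on fractal sources, which need not have one. We ask what the support alone determines. Consider $M$ sources of dimension $d$ with compact supports, and distortions that are analytic diffeomorphisms of the line. If no support has an isolated point and $M\ge 4d-1$, then for almost every mixing matrix, every analytic mirror demixer whose output support is a Cartesian product removes the distortions up to affine maps. If each support has a point near which no nonzero analytic function vanishes on it, as does every self-similar set not lying in a hyperplane, then $(M-1)d\ge2$ is enough. In both cases, independent outputs recover irreducible sources up to the ambiguities of linear ISA.

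## 1 Introduction

Independent Component Analysis (ICA) recovers independent scalar sources from their linear mixture [1]. Its post nonlinear version lets each sensor apply an unknown distortion [2], and Independent Subspace Analysis (ISA) lets the sources be multidimensional [3]. Szabó, Póczos, Szirtes and Lőrincz [4] combined the two into PNL-ISA. They proved separability for analytic distortions and a $C^2$ density that is locally constant somewhere. Their experiments, however, use uniform distributions on letters and geometric shapes, and attractors of iterated function systems (IFS). Why should such sources be separable at all?

Earlier theory does not answer this. The proofs of [2, 4, 5] differentiate a density. The geometric proofs of [6, 7] treat bounded scalar sources and follow the edges of a parallelepiped, whereas a multidimensional support may have no edges. Other results need more sensors than sources [8], polynomial mixing [9], or scalar densities with kinks [10].

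In this paper we show that, for analytic distortions, bounded sources without isolated support points are separable under almost every mixing matrix once $M\ge4d-1$. There is no further condition on their distributions and none, beyond invertibility, on the demixing matrix. For the large class of supports that we call thick, two multidimensional sources suffice. The main tool concerns arbitrary thick closed sets: two analytic product decompositions of such a set commute, modulo the analytic vector fields tangent to it.

Section 2 defines the model. The separability theorems are stated and proved in Section 3. Section 4 gives examples and counterexamples, and Section 5 concludes.

## 2 The PNL-ISA Model

Let $M\ge2$, $D=dM$, and let $s=[s_1;\dots;s_M]$ have independent components $s_m\in\mathbb R^d$ with supports $K_m$. We observe $f(As)$, where $A\in Gl(D)$ and $f$ acts coordinate-wise. The mirror demixer applies a coordinate-wise map $g$ and then a matrix $W\in Gl(D)$. With $h=g\circ f$, its output is
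$$e=[e_1;\dots;e_M]=Wh(y),\qquad y=As .$$
We call $h$ *admissible* if every $h_i$ is a real analytic bijection of $\mathbb R$ with nowhere vanishing derivative.

Put $K=K_1\times\dots\times K_M$ and $S=AK$. The pair $(h,W)$ *factorizes* $S$ if $Wh(S)$ is a product of $M$ subsets of $\mathbb R^d$. This holds whenever the $e_n$ are independent. A component $s_m$ is *irreducible* if no invertible linear map splits it into two independent vectors of positive dimension.

**Definition.** A set $X$ in a Euclidean space is *thick at* $x\in X$ if the only analytic germ at $x$ that vanishes on $X$ near $x$ is zero. It is *thick* if it is thick at some point.

Let $\Pi_m$ be the coordinate projection onto block $m$, let $\mathbf 1_i$ be the $i$-th unit vector, and let $*$ denote transposition. We write
$$P_m=A\Pi_mA^{-1},\quad R_n=W^{-1}\Pi_nW,\quad H(y)=\operatorname{diag}(h_i'(y_i)),\quad Q_n(y)=H(y)^{-1}R_nH(y).$$
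If $(h,W)$ factorizes $S$, then the analytic map
$$\beta_n(a,b)=h^{-1}\big[R_nh(a)+(I-R_n)h(b)\big] \tag{1}$$
sends $S\times S$ into $S$. It takes output block $n$ from $a$ and the other blocks from $b$. Such maps are the decomposition functions of [11].

## 3 Ambiguities of PNL-ISA

**Theorem 1 (Bounded Sources).** *Let the supports $K_m$ be compact, and assume that either*

*(a) every $K_m$ is thick and $(M-1)d\ge2$, or*

*(b) no $K_m$ has an isolated point and $M\ge4d-1$.*

*Then the following holds for all $A\in Gl(D)$ outside a Lebesgue null set that depends only on $K$. If $h$ is admissible, $W\in Gl(D)$, and $(h,W)$ factorizes $S$, then*

*(i) every $h_i$ is affine;*

*(ii) if moreover the $e_n$ are independent and the $s_m$ are irreducible, then $e_{\pi(m)}=B_ms_m+c_m$ for a permutation $\pi$, matrices $B_m\in Gl(d)$ and vectors $c_m$.*

For thick supports the conditions can be made explicit, and boundedness is not required.

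**Theorem 2 (Thick Supports).** *Let every $K_m$ be thick, let $h$ be admissible, and let $(h,W)$ factorize $S$. Fix a channel $i$ and assume:*

*$(A_i)$ for no $j\ne i$ and $\lambda\in\mathbb R$ does the linear form $y_i-\lambda y_j$ in $s$ involve only one block;*

*$(W_i)$ row $i$ of $W^{-1}$ has nonzero entries in at least two blocks.*

*Then $h_i$ is affine, or $S+\mathbb R\mathbf 1_i=S$.*

The second alternative cannot be dropped, since in that case changing $h_i$ does not change $h(S)$. Condition $(W_i)$ follows from the 'mixing' assumption of [4] that each block row of $W$ contains two invertible blocks.

### 3.1 Tools

Let $X$ be closed. A row vector $\xi$ is a *normal* of $X$ at $x\in X$ if $\xi(x'-x)\le c|x'-x|^2$ for some $c$ and all $x'\in X$ near $x$. An analytic vector field $Z$ on an open set $U$ is *tangent* to $X$ if $\xi Z(x)=0$ for all $x\in X\cap U$ and all normals $\xi$ at $x$. By Bony's theorem [12], an integral curve of a tangent field that meets $X$ stays in $X$.

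Let $\Delta_X(x)$ be the space of values at $x$ of the fields tangent to $X$ near $x$. Its annihilator $E_X(x)$ contains all normals at $x$. We use three elementary facts.

- **(T1)** These notions, and thickness, are invariant under analytic diffeomorphisms.
- **(T2)** The normals of $X\times Y$ are the pairs of normals. Hence $\Delta_{X\times Y}(x,u)=\Delta_X(x)\times\Delta_Y(u)$: for the inclusion $\subseteq$, freeze one variable of a tangent field. Also, a product is thick at a point exactly when its factors are thick at the corresponding points.
- **(T3)** If $x,x_\nu\in X$, $0<\delta_\nu\to0$ and $(x_\nu-x)/\delta_\nu\to v$, then $\xi v\le0$ for every normal $\xi$ at $x$.

For a polyradius $\rho$, let $\mathcal B_\rho$ be the Banach algebra of real power series with norm $\sum|c_\alpha|\rho^\alpha<\infty$. We cite the following consequence of the Grauert–Hironaka division theorem with bounds [13, 14]. The real case follows from the complex one by taking real parts.

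**Division Theorem.** *Let $\mathfrak M$ be a submodule of $\mathbb R\{x\}^q$, where $\mathbb R\{x\}$ is the ring of convergent power series. There are finitely many $Z_a\in\mathfrak M$ with the following property. For suitable, arbitrarily small $\rho$, we have $Z_a\in\mathcal B_\rho^q$, and there are bounded linear maps $t_a:\mathcal B_\rho^q\to\mathcal B_\rho$ such that $F=\sum_at_a(F)Z_a$ for all $F\in\mathfrak M\cap\mathcal B_\rho^q$.*

The next lemma is a form of Bautin's ideal argument.

**Lemma 1.** *Let $\theta$ be an analytic map from a neighborhood of $0\in\mathbb R^l$ to a Banach space. If $\tau_\nu\to0$ and $\theta(\tau_\nu)\ne0$, then $\theta(\tau_\nu)/\|\theta(\tau_\nu)\|$ has a norm convergent subsequence.*

*Proof.* Write $\theta(\tau)=\sum\theta_\alpha\tau^\alpha$. Apply the Division Theorem to the ideal generated by the germs $\ell\circ\theta$, with $\ell$ a continuous linear functional. Take $\rho$ so small that $\sum\|\theta_\alpha\|\rho^\alpha<\infty$, and call the resulting elements $q_a$.

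Since $\|t_a(\tau^\alpha)\|\le C\rho^\alpha$, the maps $V_a(\tau)=\sum_\alpha [t_a(\tau^\alpha)](\tau)\,\theta_\alpha$ are continuous near $0$. Testing with functionals gives $\theta=\sum_aq_aV_a$. Each $q_a$ belongs to the ideal, so $|q_a(\tau)|\le C'\|\theta(\tau)\|$ near $0$. Choose a subsequence along which all the ratios $q_a(\tau_\nu)/\|\theta(\tau_\nu)\|$ converge. $\square$

### 3.2 Two Product Structures on One Set

Let $F$ be an analytic diffeomorphism of the whole space that maps a closed set $S$ onto a product of two sets. Let $\Pi$ be the coordinate projection onto the first factor. We call the field of projections $Q(a)=F'(a)^{-1}\Pi F'(a)$ a *splitting* of $S$. By (T1) and (T2), $Q(a)$ preserves $\Delta_S(a)$, so it acts from the right on $E_S(a)$.

**Proposition 1.** *Let $P$ and $Q$ be splittings of a thick closed set $S$. Then $\xi P(a)Q(a)=\xi Q(a)P(a)$ for all $a\in S$ and $\xi\in E_S(a)$.*

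*Proof.* After a change of coordinates, $S=X\times Y\subseteq\mathbb R^k\times\mathbb R^l$ and $P$ is the first coordinate projection. Write $Q$ in blocks $Q_{11},Q_{12},Q_{21},Q_{22}$. By symmetry it suffices to prove
$$Q_{12}(x_0,u)v\in\Delta_X(x_0)\qquad(x_0\in X,\ u,v\in\mathbb R^l). \tag{2}$$
Translate so that $x_0=0$, and let $Y$ be thick at $u_0$.

Let $F$ define $Q$, and put $\beta(a,b)=F^{-1}[\Pi F(a)+(I-\Pi)F(b)]$. This map sends $S\times S$ into $S$ and satisfies $\beta(a,a)=a$. Its partial derivatives at $(a,a)$ are $Q(a)$ and $I-Q(a)$. For $\tau=(u,u')$, define
$$\Psi_\tau(x)=\text{the first component of }\beta\big((x,u'),(x,u)\big).$$
Then $\Psi_{(u,u)}$ is the identity, and the derivative of $\Psi_\tau(x)$ in $u'$ at $u'=u$ is $Q_{12}(x,u)$. Moreover $\Psi_\tau(X)\subseteq X$ for $\tau\in Y\times Y$. Put $\tau_0=(u_0,u_0)$.

**Step 1.** *If $u_\nu,u_\nu'\in Y$ tend to $u_0$, $0<\delta_\nu\to0$ and $(u_\nu'-u_\nu)/\delta_\nu\to v$, then $Q_{12}(\cdot,u_0)v$ is tangent to $X$.*

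For $x\in X$, the quotient $(\Psi_{(u_\nu,u_\nu')}(x)-x)/\delta_\nu$ tends to $Q_{12}(x,u_0)v$. Exchanging $u_\nu$ and $u_\nu'$ reverses the sign of the limit. Now apply (T3).

**Step 2.** *For $x$ near $0$ and $\tau\in Y\times Y$ near $\tau_0$, $\Psi_\tau(x)\in X$ implies $x\in X$.*

Suppose not. Then there is a sequence $(x,u,u')\to(0,u_0,u_0)$, whose index we suppress, with $u,u'\in Y$, $x\notin X$ and $\Psi_{(u,u')}(x)\in X$. Let $\hat x$ be a nearest point of $X$ to $x$, and put $\delta=|\hat x-x|$. We may assume that $(\hat x-x)/\delta\to\eta$.

Write $\approx$ for equality up to $o(\delta)$, and put $\bar\eta=(\eta,0)$ and $Q=Q(0,u_0)$. Since $\beta$ is $C^1$, moving its arguments by $\approx\delta w$ and $\approx\delta w'$ moves its value by $\approx\delta[Qw+(I-Q)w']$.

Put $a=(x,u')$, $b=(x,u)$, $c=\beta(a,b)$ and $c'=\beta(b,a)$. Then $\beta(c,c')=a$ and $\beta(c',c)=b$. Replacing $x$ by $\hat x$ in $a$ and $b$ gives points $\hat c\approx c+\delta\bar\eta$ and $\hat c'\approx c'+\delta\bar\eta$ of $S$.

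Let $\tilde c$ have the first component of $c$, which lies in $X$, and the second component of $\hat c$. Then $\tilde c\in S$ and $\tilde c\approx c$. Hence $S$ contains
$$b_1=\beta(\hat c',\tilde c)\approx b+\delta Q\bar\eta\qquad\text{and}\qquad\beta(\tilde c,\hat c')\approx a+\delta(I-Q)\bar\eta .$$
The second component of $b_1$ shows that Step 1 applies to $v=Q_{21}\eta$.

Replacing the second component of $\beta(\tilde c,\hat c')$ by $u$ gives a point $b_2\approx b+\delta(\eta-Q_{11}\eta,0)$ of $S$. Since $Q^2=Q$, the first component of $\beta(b_2,b_1)\in S$ is
$$\approx x+\delta(Q_{11}-Q_{11}^2)\eta=x+\delta Q_{12}v .$$
Flow from this point of $X$ along the tangent field $Q_{12}(\cdot,u_0)v$ for time $-\delta$. We reach a point of $X$ within $o(\delta)$ of $x$, which contradicts the definition of $\delta$.

**Step 3.** *$\Psi_\tau$ maps $X$ into $X$ near $0$ for all $\tau$ near $\tau_0$, whether or not $\tau\in Y\times Y$.*

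We imitate the proof of Cartan's closed subgroup theorem. Let $\mathfrak M$ be the module of germs at $0$ of fields tangent to $X$, and take $Z_a,t_a$ from the Division Theorem. Let $\Phi(t,x)$ be the time-one map of $\sum_at_aZ_a$ for a constant vector $t$. It is analytic near $(0,0)$, where $\Phi(t,x)\in X$ if and only if $x\in X$.

Fix $\rho$ so small that these properties and Step 2 hold on a neighborhood of the closure of $\Omega=\{|x_i|<\rho_i\}$, and that the series of $\Phi$ and $\Psi$ converge absolutely on a larger polydisc. The map $\Lambda G=\sum_at_a(G)Z_a$ is a bounded projection of $\mathcal B_\rho^k$ onto $\mathfrak M_\rho=\mathfrak M\cap\mathcal B_\rho^k$. For small $G\in\mathfrak M_\rho$, consider the equation
$$\Lambda\big[\Phi(t(G),\Psi_\tau)-\mathrm{id}\big]=0,\qquad t(G)=(t_a(G))_a .$$
Its left side is analytic in $(G,\tau)$ and vanishes at $(0,\tau_0)$. Its derivative in $G$ there is the identity of $\mathfrak M_\rho$. The implicit function theorem gives an analytic solution $G_\tau$ with $G_{\tau_0}=0$. Put
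$$\theta_\tau=\Phi(t(G_\tau),\Psi_\tau)-\mathrm{id}\in\ker\Lambda .$$
By Step 2, for $\tau\in Y\times Y$ near $\tau_0$ and $x\in\Omega$,
$$x\in X\iff x+\theta_\tau(x)\in X. \tag{3}$$

Suppose that $\varepsilon_\nu=\|\theta_{\tau_\nu}\|>0$ for a sequence $\tau_\nu\to\tau_0$ in $Y\times Y$. By Lemma 1 we may assume that $\theta_{\tau_\nu}/\varepsilon_\nu\to Z\in\ker\Lambda$, with $\|Z\|=1$.

Let $\xi$ be a normal at $x\in X\cap\Omega$. Then (3) and (T3) give $\xi Z(x)\le0$. By Brouwer's theorem, $x_\nu+\theta_{\tau_\nu}(x_\nu)=x$ has a solution $x_\nu=x+O(\varepsilon_\nu)$. By (3), $x_\nu\in X$, and $(x_\nu-x)/\varepsilon_\nu\to-Z(x)$. So $\xi Z(x)\ge0$ as well.

Thus $Z$ is tangent to $X$, and $Z=\Lambda Z=0$, a contradiction. Consequently $\theta_\tau=0$ for $\tau\in Y\times Y$ near $\tau_0$. As $Y\times Y$ is thick at $\tau_0$, we get $\theta_\tau=0$ for all $\tau$ near $\tau_0$. Hence $\Psi_\tau(x)=\Phi(-t(G_\tau)(x),x)$, which proves Step 3.

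Finally, differentiate $\Psi_\tau$ in $u'$ at $u'=u$ in the directions $\pm v$. By Step 3 and (T3), the field $Q_{12}(\cdot,u)v$ is tangent to $X$ on $\Omega$ for every $u$ near $u_0$. So for $\xi\in E_X(0)$, the analytic function $u\mapsto\xi Q_{12}(0,u)$ vanishes near $u_0$, and hence everywhere. This is (2). $\square$

### 3.3 Proof of Theorem 2

The set $S$ is thick, and $P_m$ and $Q_n$ are splittings of it. Fix $x\in S$ and $m$, and write $P=P_m$. The fiber $S_x=\{p\in S:Pp=Px\}$ is a thick subset of the affine space $x+\ker P$. Let it be thick at $p_0$.

By (T2), the space $E=E_S(p)P$ is the same for all $p\in S_x$. By Proposition 1, each $Q_n(p)$ with $p\in S_x$ maps $E$ into itself. Denote its restriction to $E$ by $T_n(p)$.

We claim that $T_n(p)$ and $T_n(p')$ commute for $p,p'\in S_x$. The linear involution
$$\sigma(a,b)=\big(Pa+(I-P)b,\ (I-P)a+Pb\big)$$
preserves $S\times S$ and sends $(p,p')$ to $(p',p)$. The thick set $S\times S$ has the splitting $Q_n(a)\oplus0$, and also the pull-back of this splitting by $\sigma$. At $(p,p')$ the two are $Q_n(p)\oplus0$ and $\sigma(Q_n(p')\oplus0)\sigma$. Since $(\xi,0)\sigma=(\xi,0)$ for $\xi\in E$, they act on $E\times\{0\}$ as $T_n(p)$ and $T_n(p')$. Proposition 1 proves the claim.

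Commuting projections $T,T'$ satisfy $(T-T')^3=T-T'$, so they are equal if $\|T-T'\|<1$. Hence $T_n(p)=T_n(p_0)$ for $p\in S_x$ near $p_0$.

Now let $\zeta\in ET_n(p_0)$. Then $\zeta Q_n(p)=\zeta$ on $S_x$ near $p_0$, and by thickness on all of $x+\ker P$. Equivalently, $\zeta H(p)^{-1}(I-R_n)=0$ there. By $(W_i)$, the range of $I-R_n$ contains a vector $w$ with $w_i\ne0$. Thus
$$\sum_{j=1}^D\frac{\zeta_jw_j}{h_j'(x_j+v_j)}=0\qquad(v\in\ker P). \tag{4}$$

By $(A_i)$, for each $j\ne i$ there is $v^j\in\ker P$ with $v^j_j=0$ and $v^j_i\ne0$. As in the proof of the Darmois–Skitovich theorem, differentiate (4) once along each $v^j$. Only the $i$-th term survives. So if $\zeta_i\ne0$, then $1/h_i'$ is a polynomial. It has no real zero, and degree at least two would make $h_i$ bounded. Hence it is constant.

Suppose that $h_i$ is not affine. Then $\zeta_i=0$ for every such $\zeta$. Summing over $n$ and $m$ gives $\xi_i=0$ for every $\xi\in E_S(x)$, and in particular for every normal. As $x$ was arbitrary, the constant field $\mathbf 1_i$ is tangent to $S$. Bony's theorem gives $S+\mathbb R\mathbf 1_i=S$. $\square$

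### 3.4 Proof of Theorem 1

We need two more lemmas. The first replaces the assumption on $W$. To apply it, recall that almost every linear form has a unique maximizer on a given compact set, because the support function is convex and so differentiable almost everywhere.

**Lemma 2.** *Let $S'\subseteq S$ satisfy $\beta_n(S'\times S')\subseteq S'$, and let $y_j$ have a unique maximizer on $S'$. If $\mathbf 1_j^*(I-R_n)h$ is constant on $S'$, then so is $(I-R_n)h$.*

*Proof.* Let $a$ be the maximizer, and let $b\in S'$. By (1) and the assumption, $\beta_n(a,b)$ has the same $j$-th coordinate as $a$. Hence it equals $a$, which says that $(I-R_n)h(b)=(I-R_n)h(a)$. $\square$

The second lemma is a dimension count of trisecant type.

**Lemma 3.** *Let $r=d-1$ and $M\ge4d-1$. Almost every $C\in\mathbb R^{D\times M}$ has all minors nonzero and the following property. If $\delta\in\mathbb R^D$ and $C^*\operatorname{diag}(\delta)C$ agrees off the diagonal with a symmetric matrix of rank at most $r$, then $\delta$ has at most $r$ nonzero entries.*

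*Proof.* Restrict to matrices with nonzero minors, and let $\delta$ have $k>r$ nonzero entries.

If $k\le2r+1$, choose disjoint sets of $k$ and $r+1$ columns, which is possible since $3r+2\le M$. The corresponding off-diagonal block of $C^*\operatorname{diag}(\delta)C$ has rank $r+1$, so this case cannot occur.

If $k\ge2r+2$, put $q=\min(M,k+1)$. For fixed $\delta$, map $C$ to the entries $(a,b)$, $a<b\le q$, of $C^*\operatorname{diag}(\delta)C$. For a given $b$, these entries do not depend on later columns, and their derivative in column $b$ has full rank $b-1\le k$. So the map is a submersion.

Symmetric $q\times q$ matrices of rank at most $r$ form a semialgebraic set of dimension at most $rq$. For fixed $\delta$, the exceptional $C$ therefore have codimension at least $q(\frac{q-1}2-r)$. This is at least $k+1$ if $q=k+1$, and at least $Md\ge k$ if $q=M$.

Up to scale, $\delta$ has only $k-1$ parameters. Hence the exceptional pairs $(C,\delta)$ with $|\delta|=1$ form a semialgebraic set of dimension less than $DM$. Its projection to $\mathbb R^{D\times M}$ is null. $\square$

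**Proof of (i) under (a).** As $D-d\ge2$, almost every $A$ satisfies all the conditions $(A_i)$. For almost every $A$, each $y_i$ also has a unique maximizer on $S$.

If $(W_i)$ failed, then $\mathbf 1_i^*(I-R_n)=0$ for some $n$. Lemma 2 would make $(I-R_n)h$ constant on $S$, contrary to thickness. So Theorem 2 applies to every channel, and boundedness excludes its second alternative.

**Proof of (i) under (b).** Let $k_m$ be the least dimension of an analytic submanifold of $\mathbb R^d$ that contains a nonempty relatively open subset $O_m$ of $K_m$. There are no isolated points, so $k_m\ge1$. After shrinking, this manifold is the image of an open ball under an analytic embedding $\gamma_m$.

The set $\gamma_m^{-1}(O_m)$ is thick at each of its points. Indeed, suppose that a nonzero germ vanishes on an open piece of it. Take a partial derivative of lowest order that does not vanish on the whole piece. It is a first derivative of a function $\psi$ that does vanish there. Near a point of the piece where $\psi'\ne0$, the piece lies in the hypersurface $\{\psi=0\}$. This contradicts the minimality of $k_m$.

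If all $k_m=d$, then (a) applies. So assume $\sum k_m<D$. Put
$$y(t)=A[\gamma_1(t_1);\dots;\gamma_M(t_M)].$$
Its image $N$ is a connected manifold of dimension at least $M$ and less than $D$. It contains the relatively open subset $O=A\prod O_m$ of $S$. Fix $t^0\in\prod\gamma_m^{-1}(O_m)$ independently of $A$, and put $x^0=y(t^0)$.

Let $S'$ be the set of points of $S$ at which every analytic function $\mathbb R^D\to\mathbb R$ vanishing on $N$ also vanishes. It is compact and contains $O$, and $A^{-1}S'$ does not depend on $A$. Almost every $A$ has the following three properties.

- **(G1)** No $\mathbf 1_j$ is tangent to $N$ at $x^0$.
- **(G2)** For almost every $t$, the matrix $C(t)$ with columns $C_m=\partial y/\partial t_{m,1}$ has the properties in Lemma 3. This follows from Fubini's theorem, since $A\mapsto C(t)$ is a linear surjection for each $t$.
- **(G3)** Each $y_j$ has a unique maximizer on $S'$.

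Now let $(h,W)$ factorize $S$. Near $(x^0,x^0)$, each $\beta_n$ maps $O\times O$ into $O$. Composing with local equations of $N$ and using thickness, we see that it maps $N\times N$ into $N$ near that point. This has two consequences.

First, $Q_n(y)$ preserves the tangent space $T_yN$ for $y\in N$ near $x^0$. Second, $\beta_n(S'\times S')\subseteq S'$. Indeed, let an analytic $\psi:\mathbb R^D\to\mathbb R$ vanish on $N$. Then $\psi\circ\beta_n$ vanishes on the connected manifold $N\times N$, hence on $S'\times N$, and hence on $S'\times S'$.

Suppose that $h_j$ is not affine. By (G1), some analytic germ $\varphi$ at $x^0$ vanishes on $N$ and has $\partial_j\varphi(x^0)\ne0$. The germs $\varphi_n(y)=\varphi(\beta_n(y,x^0))$ also vanish on $N$, and their differentials at $x^0$ add up to that of $\varphi$. Choose $n$ with $\partial_j\varphi_n(x^0)\ne0$.

By (1), $\varphi_n(y)=\chi(W_nh(y))$ for an analytic germ $\chi$, where $W_n$ is block row $n$ of $W$. With $G=W_nH(y)$, the Hessian of $\varphi_n$ is
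$$\Gamma(a,b)=\sum_i\delta_ia_ib_i+\chi''(Ga,Gb),\qquad\delta_i=(\chi'W_n)_i\,h_i''(y_i). \tag{5}$$
By (G2), $y_j(t)$ is not constant. So for almost every $t$ near $t^0$ we have $\delta_j\ne0$, and $C(t)$ is as in Lemma 3. Fix such a $t$.

Write $T=T_{y(t)}N=\bigoplus T_m$, where $T_m$ is spanned by the derivatives in $t_m$. Differentiating $\varphi_n(y(t))=0$ in $t_m$ and $t_{m'}$ gives $\Gamma(T_m,T_{m'})=0$ for $m\ne m'$. Moreover $GT\subseteq\ker\chi'$ and $\chi'\ne0$, so the last term of (5) has rank at most $r=d-1$ on $T$. By Lemma 3, the support $J\ni j$ of $\delta$ has at most $r$ elements.

Hence $\Gamma$ has rank at most $2r$ on $T$. Being block diagonal, it has at least $M-2r\ge r$ zero blocks. For each corresponding $m$, and each $b\in T$ with $Gb=0$,
$$0=\Gamma(C_m,b)=\sum_{i\in J}\delta_iC_{im}b_i .$$
The minors of $C$ are nonzero, so $b_j=0$.

Take $b=(I-Q_n(y))v$ with $v\in T$. We obtain $\mathbf 1_j^*(I-R_n)H(y)v=0$. Thus the analytic function $\mathbf 1_j^*(I-R_n)h$ has zero derivative along $N$ almost everywhere near $x^0$. It is therefore constant on $N$, and so on $S'$.

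By (G3) and Lemma 2, $(I-R_n)h$ is constant on $S'\supseteq O$, and by thickness on $N$. Its level sets have dimension $d$, whereas $\dim N\ge M>d$. This contradiction proves (i).

**Proof of (ii).** What remains is the uniqueness of linear ISA (see [15]), which has a short proof for bounded sources. By (i), the $Q_n$ are constant. Write $P=P_m$ and $Q=Q_n$.

Let $x\in S$ be an extreme point of the convex hull of $S$. The convex cone $\mathcal C$ generated by $S-x$ satisfies $\mathcal C\cap-\mathcal C=\{0\}$. It is preserved by $P$, $I-P$, $Q$ and $I-Q$. It spans $\mathbb R^D$, because an irreducible nonconstant source lies in no hyperplane.

For $v\in\mathcal C$, the vectors $(I-P)QPv$ and $(I-P)(I-Q)Pv$ lie in $\mathcal C$ and add up to zero, so both vanish. Likewise $PQ(I-P)v=0$. Hence $PQ=QP$.

The range of $P_m$ is thus the direct sum of the ranges of the $P_mQ_n$. The corresponding components $P_mQ_ny$ of $P_my$ are independent, since $Q_ny$ is a function of $e_n$. By irreducibility, $P_m=P_mQ_{\pi(m)}$ for some $\pi(m)$. Both projections have rank $d$ and they commute, so $P_m=Q_{\pi(m)}$. This is (ii). $\square$

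## 4 Illustrations

### 4.1 Sources

A support of Hausdorff dimension greater than $d-1$ is thick, since the zero set of a nonzero analytic function has dimension at most $d-1$.

A self-similar set that lies in no hyperplane is also thick, whatever its dimension or overlaps. Otherwise, by the derivative argument of Section 3.4, an open piece of it would lie in an analytic hypersurface. Its copies of size $\varepsilon$ in that piece would be within $O(\varepsilon^2)$ of a hyperplane, although their width is proportional to $\varepsilon$.

For the datasets of [4] this gives the following, for almost every $A$.

- The $A\omega$ and *celebrities* supports have interior points, so case (a) applies for every $M\ge2$.
- The *IFS* dataset has $d=2$ and $M=9$. Case (b) applies to any nine planar attractors of invertible affine contractions that are not single points, because such attractors have no isolated points.
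- The *3D-geom* dataset has $d=3$ and $M=6$. If it includes analytic curves or surfaces, our theorem would need $M\ge11$.

### 4.2 The Assumptions

*Condition $(A_i)$ is needed in Theorem 2.* Suppose that row $i$ of $A$ meets two blocks, but $y_i-\lambda y_j$ involves only one. Then $\lambda\neq0$, and the half-space $S=\{y_i\ge\lambda y_j\}$ comes from a product of thick supports. Take $h_i(t)=t+t^3$, $h_j(t)=h_i(\lambda t)/\lambda$, and the identity in the other channels. Then $h(S)=S$, so $(h,A^{-1})$ factorizes $S$ and $(W_i)$ holds. The conclusion of Theorem 2 fails.

*Condition $(W_i)$ is needed in Theorem 2, and exceptional matrices occur in Theorem 1.* Let $s_m=(a_m,b_m)$, $m=1,2$, be uniform on a square, and let
$$y=[a_1+a_2;\ a_1-a_2+b_1+b_2;\ b_1+b_2;\ b_1-b_2].$$
Condition $(A_1)$ holds. Yet $e_1=(h_1(y_1),\,y_2-y_3)$ and $e_2=(y_3,y_4)$ are independent for every $h_1$.

*Analyticity cannot be weakened to smoothness.* Let $K_1=K_0\cup(K_0+b)$, and let $K_m=K_0$ for $m>1$, where $K_0$ is a small cube. For an open set of matrices $A$, the two halves of $S$ project into disjoint intervals in every channel. Choose smooth diffeomorphisms $h_i$ that fix the first interval and shift the second by $(A[b;0;\dots;0])_i$. Then $A^{-1}h(As)$ has independent components, but $h$ is not affine on $S$.

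*Finite supports are not enough.* If $S$ is finite, take $h_i(t)=t+\varepsilon q_i(t)\exp(-t^2)$, where $\varepsilon>0$ is small and the nonzero polynomial $q_i$ vanishes on the $i$-th projection of $S$. This $h$ is admissible, fixes $S$ pointwise, and is not affine.

## 5 Conclusions

We have shown that the product structure of the support can replace the density in PNL-ISA with analytic distortions. For compact supports and almost every mixing matrix, it determines the distortions up to affine maps in two cases: thick supports with $(M-1)d\ge2$, and supports without isolated points with $M\ge4d-1$. For thick supports under explicit mixing conditions, a distortion can go undetected only if the support is a union of lines parallel to its axis.

These results concern exact solutions of the demixing problem, and they do not bound the error of the gaussianization algorithm of [4]. We do not know how far the threshold $4d-1$ can be lowered for sources on analytic curves and surfaces.
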